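# Non-Recoverable Causal Effects of Every Odd Order under Bounded Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is not recoverable from selection bias when two models fit the available data and disagree on the effect. We ask how large the disagreement can be, for variables with finite domains of unrestricted size. If selection is unrestricted, the worst-case disagreement is either 0 or 1. If inclusion probabilities differ by a factor of at most $e^\varepsilon$, an infinite hierarchy appears. For every odd $d\ge 3$ we construct a diagram with $O(d)$ variables, two treatments and one outcome in which the worst-case disagreement is $\Theta(\varepsilon^d)$ as $\varepsilon\to0$. At any fixed $\varepsilon$ it is exponentially small in $d$. More generally, every hypergraph that is not 2-colorable yields a diagram whose exponent equals the Nullstellensatz degree of refuting a 2-coloring. The lower bounds persist when unbiased data are available on all variables other than the outcome and the causes of selection. Closed-form expressions cannot exploit the hierarchy: in the diagrams of order $d$, every fixed smooth formula has worst-case error $\Omega(\varepsilon^2)$.

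## Introduction

Empirical studies draw conclusions about a population from the units that enter a sample. Patients consent to a study, households answer a survey, and volunteers join a biobank for reasons related to the variables under investigation. Collecting more records does not remove the resulting distortion, which usually comes together with unobserved confounding.

The theory of *recoverability* asks when a causal diagram suffices to undo both biases (Bareinboim, Tian, and Pearl 2014). (Bareinboim and Tian 2015) introduced the algorithm RC for computing an effect $P_{\mathbf x}(\mathbf y)$ from the biased distribution $P(\mathbf v\mid S{=}1)$. (Correa, Tian, and Bareinboim 2019), henceforth CTB, gave a necessary condition for this task. They also gave an algorithm, IDSB, that uses an additional unbiased distribution $P(\mathbf t)$. Both algorithms return an exact expression or FAIL.

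One would like to replace FAIL by an approximate answer with an error guarantee. We study how far such an improvement can go when inclusion probabilities differ by a factor of at most $e^\varepsilon$. For an effect that is identifiable in the population, ignoring selection costs $O(\varepsilon)$. When the necessary condition of CTB is violated, no method based on the biased data alone has a better rate. It is tempting to conclude that every non-recoverable effect is uncertain to first order in $\varepsilon$. We show that the order can be arbitrarily high.

Bounded inclusion probabilities are a standard sensitivity model. (Aronow and Lee 2013) derived bounds on population means under it. Later work narrowed the bounds with shape constraints (Miratrix, Wager, and Zubizarreta 2018) and with response rates or population moments (Tudball et al. 2020; Cortes-Gomez et al. 2024). These papers compute intervals for a given data set, whereas we determine the worst-case width allowed by a diagram. It is also known that the bias transmitted along a collider path is a product of the associations on that path (Ding and Miratrix 2015). Our exponents do not count colliders: in our main examples, two causes of selection already open a biasing path, whatever the order. Closest in technique is (Kivva, Novik, and Kiyavash 2026), who combine factors from two competing models to prove exact identifiability in a data-fusion problem that has no rational formula.

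Our contributions are the following. All concern exact input distributions over finite domains.

- For a class of diagrams with two treatments and independent causes of selection, we bound the worst-case disagreement from both sides by degrees of polynomials (Thm. 1). In this class, with biased data alone, it is either $\Theta(\varepsilon)$ or $O(\varepsilon^3)$.
- We realize the Nullstellensatz degree of any non-2-colorable hypergraph as the exact exponent of such a diagram (Thm. 2).
- We obtain every odd exponent $d\ge3$ with $23d+5$ variables, together with explicit bounds that hold for strong selection as well (Thm. 3).
- We prove that the best error of a fixed smooth formula in the diagrams of Thm. 3 is $\Theta(\varepsilon^2)$ (Thm. 4).

Proofs not given in the text appear in the appendices.

## Structural Models, Selection Strength, and Ambiguity

We use semi-Markovian structural causal models. A diagram $\mathcal G$ has observed variables $\mathbf V$ and a binary selection node $S$ without children. Each bidirected edge carries its own latent variable, each vertex has private noise, and all of these are independent. As in CTB, a mechanism may ignore some of its arguments. Observed domains are finite but otherwise arbitrary, and $P(\mathbf v\mid S{=}1)>0$. External data consist of $P(\mathbf t)$ for some $\mathbf T\subseteq\mathbf V$, possibly empty.

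A *c-component* is a connected component of the bidirected edges, and $Q[\mathbf H]=P_{\mathbf v\setminus\mathbf h}(\mathbf h)$. We use two facts from (Tian and Pearl 2002). First, $Q[\mathbf H]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of the subgraph on $\mathbf H$. Second, summing $Q[\mathbf H]$ over a variable with no child in $\mathbf H$ removes that variable from $\mathbf H$.

The proper backdoor graph $\mathcal G^{pbd}_{\mathbf{XY}}$ omits the first edge of each directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its start. The necessary condition of CTB for recovery from biased data is that $\mathbf Y$ and $S$ be d-separated in this graph.

**Definition 1 (Selection Strength).** *Let $s=P(S{=}1\mid pa_S,u_S)$, where $u_S$ are the latents on the bidirected edges at $S$. A model has strength at most $\varepsilon$ if $\sup s\le e^\varepsilon\inf s$.*

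**Definition 2 (Ambiguity).** *Two models are indistinguishable if they agree on $P(\mathbf v\mid S{=}1)$, $P(\mathbf t)$ and $P(S{=}1)$. The ambiguity of the effect is*
$$A_{\mathbf T}(\varepsilon)=\sup\left|P^{M_1}_{\mathbf x}(\mathbf Y\in B)-P^{M_2}_{\mathbf x}(\mathbf Y\in B)\right|,$$
*taken over domains, values $\mathbf x$, events $B$, and indistinguishable models of strength at most $\varepsilon$. We write $A_{\mathbf T}(\infty)$ when the strength is unrestricted. The effect has order $d$ if $A_{\mathbf T}(\varepsilon)=\Theta(\varepsilon^d)$.*

Asymptotic statements in $\varepsilon$ refer to $\varepsilon\to0$, with constants that may depend on the diagram but not on the domains.

Scaling $s$ down by a constant changes only $P(S{=}1)$. Hence the effect is recoverable in the sense of CTB exactly when $A_{\mathbf T}(\infty)=0$.

Ambiguity also measures the best possible accuracy. Every procedure has worst-case error at least $A_{\mathbf T}(\varepsilon)/2$. Conversely, for given data, the sets of effect values attainable with strength at most $\varepsilon$ are nested. The closures of the nonempty ones share a point, and reporting that point gives error at most $A_{\mathbf T}(\varepsilon)$ without knowledge of $\varepsilon$.

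**Proposition 1.** *In any diagram:*

*(i) $A_{\mathbf T}(\infty)\in\{0,1\}$.*

*(ii) If the effect is identifiable from $P(\mathbf v)$, then $A_{\mathbf T}(\varepsilon)=O(\varepsilon)$.*

*(iii) If $\mathbf Y$ and $S$ are d-connected in $\mathcal G^{pbd}_{\mathbf{XY}}$, then $A_\emptyset(\varepsilon)=\Omega(\varepsilon)$.*

Thus approximate recovery needs a quantitative assumption, and the obstruction found by CTB is always felt at first order.

*Remark.* Thm. 2 of CTB states that a failure of RC implies non-recoverability. We cannot use that theorem, because it does not hold as stated. Take $W\to X\to Y$ together with $Y\leftrightarrow W\leftrightarrow Z_1\to S\leftarrow Z_2\leftrightarrow X$. Every variable is an ancestor of $Y$ or $S$, and every c-component contains an ancestor of $S$, so RC fails. Yet the c-component factorization gives
$$P_x(y)=\sum_{w,z_1}P(y\mid x,w,z_1,S{=}1)\,P(w,z_1\mid S{=}1).$$
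The path built in the proof of CTB uses $X\to Y$, which is absent from the proper backdoor graph. (Tikka, Hyttinen, and Karvanen 2021) list the completeness of RC as unknown. We prove all our lower bounds by constructing models.

## Ambiguity in Two-Stage Diagrams

We consider studies with two successive treatments, in which selection depends on independent variables that we call *gates*.

**Definition 3 (Two-Stage Diagram).** *The observed variables are the gates $\mathbf Z=\{Z_1,\dots,Z_n\}$ and $\mathbf O=\mathbf L_1\cup\{X_1\}\cup\mathbf L_2\cup\{X_2,Y\}$. The directed edges are*
$$\mathbf Z\to S,\qquad \mathbf L_1\to X_1,\qquad \mathbf L_1\cup\{X_1\}\cup\mathbf L_2\to X_2,\qquad \{X_1,X_2\}\to Y.$$
*No bidirected edge touches $S$, joins two gates, or joins a gate to $Y$.*

*For $I\subseteq\mathbf Z$, let $C_1(I)$ be the c-component of $Y$ in the subgraph on $\mathbf L_1\cup\{X_1,Y\}\cup I$. Let $C_2(I)$ be its c-component in the subgraph on $\mathbf O\cup I$. The set $I$ is*

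- *safe if $X_j\notin C_j(I)$ for both $j=1,2$;*
- *linking if $I\cup\{X_j\}\subseteq C_j(I)$ for some $j$.*

*We require the empty set to be safe.*

The target is $\theta=P_{x_1,x_2}(Y\in B)$. Every two-stage diagram satisfies the necessary condition of CTB. Indeed, in the proper backdoor graph $Y$ has only bidirected edges, all leading to non-ancestors of $S$.

We call $\mathbf T$ *admissible* if $\mathbf T\subseteq\mathbf O$ and $\mathbf T$ omits at least one of $X_1,X_2,Y$. Both $\emptyset$ and $\mathbf O\setminus\{Y\}$ are admissible.

The biased data determine the kernel $K(\mathbf o\mid\mathbf z)=P(\mathbf o\mid\mathbf z)=P(\mathbf o\mid\mathbf z,S{=}1)$. The population marginals $p_i$ of the gates are unknown. For a positive distribution $f$ on $\mathbf O$, consider the g-formula (Robins 1986; Pearl and Robins 1995):
$$\Psi(f)=\sum_{\mathbf l_1,\mathbf l_2}f(\mathbf l_1)\,f(\mathbf l_2\mid\mathbf l_1,x_1)\,f(Y\in B\mid\mathbf l_1,x_1,\mathbf l_2,x_2).\tag{1}$$
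It remains valid when the marginals of a safe set of gates are wrong.

**Lemma 1.** *Let $f(\mathbf o)=\sum_{\mathbf z}K(\mathbf o\mid\mathbf z)\prod_i r_i(z_i)$, where the $r_i$ are positive distributions and $r_i=p_i$ outside a safe set $I$. Then $\Psi(f)=\theta$.*

*Proof.* Let $\mathbf U_i$ be the latents on the edges at $Z_i$. The pairs $(Z_i,\mathbf U_i)$ are independent of each other and of the remaining latents. So $f$ is generated by the original mechanisms of $\mathbf O$ when $\mathbf U_i$ has the law $\sum_{z_i}r_i(z_i)P(\mathbf u_i\mid z_i)$.

Outside $I$ this is the original law. For $Z_i\in I$, regard $\mathbf U_i$ as one latent shared by the neighbors of $Z_i$, as in the s-components of (Abouei et al. 2024). The latents of $Y$ are untouched, so the new model has the same $Q[Y]=P_{x_1,x_2}(y)$.

In the new model, safety puts $X_2$ outside the c-component of $Y$. Hence $X_2$ is last in its own c-component, and the two facts about $Q$ give
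$$Q[\mathbf O\setminus\{X_2\}]=f(\mathbf o)\,/\,f(x_2\mid\mathbf l_1,x_1,\mathbf l_2).$$
Summing over $\mathbf l_2$ gives $Q[\mathbf L_1\cup\{X_1,Y\}]$. In this subgraph, safety puts $X_1$ outside the c-component of $Y$. Dividing by $f(x_1\mid\mathbf l_1)$ and summing over $\mathbf l_1$ therefore gives $Q[Y]$. Summed over $y\in B$, the resulting expression is (1). □

Taking $I=\emptyset$ shows that the effect is identifiable from $P(\mathbf v)$.

Now take two indistinguishable models, with gate marginals $p_i$ and $q_i$ and effects $\theta_1$ and $\theta_2$. They share $K$. Let $f_I$ be the hybrid that uses $q_i$ on $I$ and $p_i$ elsewhere, and put $\Phi(I)=\Psi(f_I)$. Applying Lemma 1 to each model yields
$$\Phi(I)=\theta_1\ \text{ if } I \text{ is safe},\qquad \Phi(I)=\theta_2\ \text{ if }\mathbf Z\setminus I\text{ is safe}.\tag{2}$$
We will show that $\Phi$, viewed as a polynomial in the indicator vector of $I$, has degree-$r$ coefficients of size $O(\varepsilon^r)$. If only polynomials of high degree separate the two cases of (2), then $\theta_1$ and $\theta_2$ must be close.

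Let $\mathcal H$ be a finite hypergraph with nonempty hyperedges. A 0/1 vector $\mathbf a$ is *independent* if its support contains no hyperedge. The hypergraph is *2-colorable* if some $\mathbf a$ and $\mathbf 1-\mathbf a$ are both independent. Polynomials are real and multilinear, and we identify a monomial with its set of variables.

**Definition 4 (Certificate).** *A certificate for $\mathcal H$ is a polynomial $R$ with $R(\mathbf a)=0$ and $R(\mathbf 1-\mathbf a)=1$ for every independent $\mathbf a$. One exists exactly when $\mathcal H$ is not 2-colorable, and $d(\mathcal H)$ denotes its least degree. A polynomial is balanced if $R(\mathbf a)+R(\mathbf 1-\mathbf a)=1$ identically.*

**Lemma 2.** *(i) A polynomial vanishes at all independent vectors if and only if each of its monomials contains a hyperedge. (ii) A nonconstant balanced polynomial has odd degree. (iii) If $\mathcal H$ is not 2-colorable, it has a balanced certificate of degree $d(\mathcal H)$, so $d(\mathcal H)$ is odd.*

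*Proof.* (i) The coefficient of a monomial $J$ is an alternating sum of the values at subsets of $J$. It therefore vanishes when $J$ is independent. The converse is immediate.

(ii) If the degree were positive and even, the top homogeneous part of $R(\mathbf a)+R(\mathbf 1-\mathbf a)$ would be twice that of $R$, and hence nonzero.

(iii) Replace $R$ by $\frac12(R(\mathbf a)+1-R(\mathbf 1-\mathbf a))$. A certificate is nonconstant because $R(\mathbf 0)=0$ and $R(\mathbf 1)=1$. □

Applying (i) to $R(\mathbf a)$ and to $1-R(\mathbf 1-\mathbf a)$ shows that $d(\mathcal H)$ is a familiar quantity. It is the Nullstellensatz degree (Beame et al. 1996), over the reals and modulo $a_v^2=a_v$, of the coloring equations $\prod_{v\in h}a_v=\prod_{v\in h}(1-a_v)=0$, $h\in\mathcal H$.

**Theorem 1.** *Let $\mathcal G$ be a two-stage diagram, and let $\mathcal U$ be the hypergraph of its unsafe sets.*

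*(i) If $\mathcal U$ is 2-colorable, the effect is recoverable from $P(\mathbf v\mid S{=}1)$. Otherwise $A_{\mathbf T}(\varepsilon)=O(\varepsilon^{d(\mathcal U)})$ for every $\mathbf T$.*

*(ii) If a balanced polynomial of degree at most $d$ has only linking monomials, then $A_{\mathbf T}(\varepsilon)=\Omega(\varepsilon^d)$ for every admissible $\mathbf T$. Binary observed variables suffice.*

**Corollary 1.** *In a two-stage diagram with admissible $\mathbf T$, the ambiguity is $\Theta(\varepsilon)$ if some single gate is unsafe, and $O(\varepsilon^3)$ otherwise.*

*Proof.* An unsafe singleton $\{Z_i\}$ is linking, because the empty set is safe. The polynomial $a_i$ is balanced, so Thm. 1(ii) and Prop. 1(ii) give the first case. If all singletons are safe, no certificate has degree one, and Lemma 2 excludes $d(\mathcal U)=2$. □

For an example, take $\mathbf L_1=\{W_1,W_2\}$, $\mathbf L_2=\{W_3\}$, and the bidirected edges
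$$Y\leftrightarrow W_1\leftrightarrow Z_1\leftrightarrow W_2\leftrightarrow Z_2\leftrightarrow X_1,\qquad Y\leftrightarrow W_3\leftrightarrow Z_2,\qquad W_2\leftrightarrow Z_3\leftrightarrow X_2.$$
Each single gate is safe. In particular, $Z_2$ joins $X_1$ to $Y$ only through $W_3$, which is absent at the first stage. The set $\{Z_1,Z_2\}$ is linking at the first stage, and the other sets of two or three gates are linking at the second. The majority polynomial
$$a_1a_2+a_1a_3+a_2a_3-2a_1a_2a_3$$
is balanced. The effect in this nine-variable diagram is therefore non-recoverable and has order exactly three.

## Diagrams of Every Odd Order

We now construct diagrams in which the two bounds of Thm. 1 meet.

A *network* $\mathcal N$ is an undirected loopless multigraph with terminals $\sigma\neq\tau$, in which each edge $e$ is labeled by a vertex $v(e)$ of $\mathcal H$. It *represents* $\mathcal H$ if two conditions hold:

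- Each hyperedge is the label set of a $\sigma$–$\tau$ path without repeated labels.
- The label set of every $\sigma$–$\tau$ path contains a hyperedge.

One path per hyperedge, placed in parallel, always works. We also attach to $\sigma$ one pendant edge for each label, which creates no new $\sigma$–$\tau$ path.

The two-stage diagram $\mathcal G(\mathcal N)$ has $X_1=\tau$, and $\mathbf L_1$ consists of the other nodes of $\mathcal N$. There is a gate $Z_e$ for each edge and a gate $Z_v$ for each label. The set $\mathbf L_2$ consists of a variable $W$ and one variable $W_e$ per edge. The bidirected edges are $Y\leftrightarrow\sigma$, $Y\leftrightarrow W$, and, for each edge $e$ with ends $N,N'$,
$$N\leftrightarrow Z_e\leftrightarrow N',\qquad W\leftrightarrow Z_e\leftrightarrow W_e\leftrightarrow Z_{v(e)}\leftrightarrow X_2.$$
The first stage tests connectivity in the network. The second ties together the edges that carry the same label.

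**Theorem 2.** *Let $\mathcal N$ represent $\mathcal H$, and let $\mathbf T$ be admissible. If $\mathcal H$ is 2-colorable, the effect in $\mathcal G(\mathcal N)$ is recoverable. Otherwise*
$$A_{\mathbf T}(\varepsilon)=\Theta\big(\varepsilon^{d(\mathcal H)}\big).$$

A network for parity gives a high order with few variables.

**Theorem 3.** *For every odd $d\ge3$ there is a two-stage diagram $\mathcal G_d$ with $23d+5$ observed variables and the following properties.*

*(i) For admissible $\mathbf T$, $A_{\mathbf T}(\infty)=1$ and $A_{\mathbf T}(\varepsilon)=\Theta(\varepsilon^d)$.*

*(ii) For every $\mathbf T$ and every $\varepsilon>0$, $A_{\mathbf T}(\varepsilon)\le16(\varepsilon/2)^d$. For $\varepsilon\ge1$, also $A_{\mathbf T}(\varepsilon)\le32\cdot2^{-d/\varepsilon}$.*

*(iii) Let two indistinguishable models, of any strength, have $P(S{=}1)\ge\rho>0$. Suppose that $P(x_1\mid\mathbf l_1,\mathbf z,S{=}1)$ and $P(x_2\mid\mathbf l_1,x_1,\mathbf l_2,\mathbf z,S{=}1)$ are always at least $\gamma>0$. Then*
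$$|\theta_1-\theta_2|\le\frac{9}{\gamma^2}\sqrt{\frac{\ln(1/\rho)}{d}}.$$

Any sound algorithm for exact recovery must fail on $\mathcal G_5$ with admissible external data. Yet if inclusion probabilities differ by a factor of at most $1.1$, the biased distribution determines the effect to within $4\cdot10^{-6}$. Part (iii) needs no sensitivity parameter, since its hypotheses can be checked from the biased distribution and the response rate.

## Limits of Closed-Form Expressions

RC, IDSB and do-calculus derivations produce sums, products and quotients of probabilities. Such expressions are smooth on positive distributions. The next result determines the best accuracy that they can offer as approximations.

**Theorem 4.** *Let $\mathcal G$ be a two-stage diagram in which every single gate is safe and some pair of gates is linking, as holds in each $\mathcal G_d$. Let $\mathbf T$ be admissible.*

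*(i) The expression $\Psi(f)$ with $f(\mathbf o)=\sum_{\mathbf z}K(\mathbf o\mid\mathbf z)\prod_iP(z_i\mid S{=}1)$ has error $O(\varepsilon^2)$ on models of strength at most $\varepsilon$.*

*(ii) Let all observed variables take values $\pm1$. Fix an estimator of $P_{1,1}(Y{=}1)$ that is a function of $P(\mathbf v\mid S{=}1)$, $P(\mathbf t)$ and $P(S{=}1)$ alone. If it is twice continuously differentiable in $P(\mathbf v\mid S{=}1)$ near the uniform distribution, its worst-case error on models of strength at most $\varepsilon$ is $\Omega(\varepsilon^2)$. The constant may depend on the estimator.*

In $\mathcal G_d$, the data thus support accuracy $\varepsilon^d$, while any fixed closed-form expression stops at $\varepsilon^2$.

## Conclusions

Without restrictions on selection, a non-recoverable effect admits no nontrivial worst-case approximation over finite domains (Prop. 1). Under bounded selection, non-recoverable effects occur at every odd order, and in the diagrams constructed here the order is a Nullstellensatz degree (Thms. 2 and 3). Reaching the optimal accuracy in $\mathcal G_d$ requires procedures other than fixed smooth formulas (Thm. 4).

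Our diagrams are designed examples, and we have not considered sampling error. We leave open whether other diagrams have even or fractional orders, and whether a non-recoverable effect can have zero ambiguity for all sufficiently small $\varepsilon$.

## Appendix A. Proof of Proposition 1

(i) Suppose two indistinguishable models disagree on $P_{\mathbf x}(\mathbf y)$. Run $m$ independent copies of each model, merge the copies of each variable into one variable, and select a unit when all its copies are selected. The new models are indistinguishable. Their effects at $(\mathbf x,\dots,\mathbf x)$ are $m$-fold products of two different distributions, so their total variation distance tends to one.

(ii) An identifiable effect has an expression, depending only on the diagram, built from $P(\mathbf v)$ by sums, products and quotients (Shpitser and Pearl 2006). We track relative errors through it, as in (Schulman and Srivastava 2016).

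In each model, $P(\mathbf v\mid S{=}1)/P(\mathbf v)=E[s\mid\mathbf v]/E[s]$ lies in $[e^{-\varepsilon},e^\varepsilon]$. The two population distributions therefore have log-ratio at most $2\varepsilon$ in absolute value. Sums of positive terms preserve such a bound, while products and quotients add the bounds. So the effects have log-ratio $O(\varepsilon)$.

(iii) We quantify the construction in Thm. 1 of CTB. Take a collider-free path from some $Y'\in\mathbf Y$ to $S$ in the proper backdoor graph, displaying any latent on it as a vertex. No member of $\mathbf X$ is an ancestor of $Y'$ along this path, since the last such member would start a deleted edge.

Let $D$ be the neighbor of $S$ on the path, at distance $\ell$ from $Y'$. In $M_1$, the vertices from $Y'$ to $D$ form a Markov chain of uniform signs, with correlation $1/2$ between neighbors. The other observed variables are independent uniform signs. Set $s=\frac12(1+D\tanh(\varepsilon/2))$, which has strength $\varepsilon$.

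Conditioning on $S{=}1$ reweights one end of the chain. The result is again a Markov chain, so it factorizes along the collider-free path. Let $M_2$ have this population law and $s=1/2$. The models are indistinguishable for $\mathbf T=\emptyset$. Under $do(\mathbf x)$, the means of $Y'$ are $0$ and $2^{-\ell}\tanh(\varepsilon/2)$. □

## Appendix B. Proof of Theorem 1

We need one lemma for each direction. Write $\operatorname{osc}g=\max g-\min g$, and let $\triangle$ denote symmetric difference.

**Lemma 3 (Mixed Differences).** *Define $\Phi$ from a positive kernel $K$ and positive marginals $p_i,q_i$. Put $\varepsilon_i=\operatorname{osc}\ln(q_i/p_i)$. Let $D_1,\dots,D_r$, $r\ge1$, be disjoint sets of gates, and let $\beta$ be the sum of the $\varepsilon_i$ over their union. For every $I\subseteq\mathbf Z$,*
$$\Big|\sum_{J\subseteq[r]}(-1)^{r-|J|}\,\Phi\Big(I\,\triangle\bigcup_{j\in J}D_j\Big)\Big|\le8(\beta/2)^r.$$

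*Proof.* Write $\ln(q_i/p_i)=g_i+\text{const}$ with $|g_i|\le\varepsilon_i/2$. Put
$$h_j=\sum_{Z_i\in D_j\setminus I}g_i-\sum_{Z_i\in D_j\cap I}g_i,\qquad \beta_j=\sum_{Z_i\in D_j}\varepsilon_i,$$
so that $|h_j|\le\beta_j/2$. If some $\beta_j=0$, the alternating sum vanishes. Assume that all $\beta_j>0$.

Let $w$ be the gate distribution of the hybrid $I$. For $\zeta\in\mathbb C^r$, put $w_\zeta=w\exp(\sum_j\zeta_jh_j)$. Let $F(\zeta)$ be expression (1) evaluated at $\sum_{\mathbf z}Kw_\zeta/\sum_{\mathbf z}w_\zeta$. On $\{0,1\}^r$, the function $F$ takes the values of $\Phi$ in the statement.

Suppose $|\operatorname{Im}\zeta_j|\le2/(r\beta_j)$ for all $j$. Then every $w_\zeta(\mathbf z)$ has argument in $[-1,1]$. The modulus of a nonnegative combination of these weights thus lies between $\cos1>1/2$ and $1$ times its value at $\operatorname{Re}\zeta$. Each summand of (1) is a product of three ratios of such combinations. Hence $F$ is holomorphic near this region, and $|F(\zeta)|\le8F(\operatorname{Re}\zeta)\le8$ on it.

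At real points, Cauchy's estimate and the AM–GM inequality give
$$|\partial_1\cdots\partial_rF|\le8\prod_j\frac{r\beta_j}{2}\le8(\beta/2)^r.$$
The alternating sum is the integral of this derivative over $[0,1]^r$. □

The next construction adapts the parity models of (Shpitser and Pearl 2006), taken as small perturbations of the uniform distribution as in (Evans 2018).

**Lemma 4 (Realization).** *Each two-stage diagram has a constant $\kappa>0$ with the following property. Let $\mu_i\in(-1,1)$, $|\alpha|\le1/2$, and $|c_J|\le\kappa$ for each linking set $J$. There is a positive model with observed values $\pm1$ in which $E[Z_i]=\mu_i$,*
$$K(\mathbf o\mid\mathbf z)=2^{-|\mathbf O|}\Big[1+yx_1x_2\Big(\alpha+\sum_Jc_J\prod_{Z_i\in J}(z_i-\mu_i)\Big)\Big],\tag{3}$$
*and $P_{x_1,x_2}(y)=\frac12(1+\alpha yx_1x_2)$. In this model $P(\mathbf t)$ is uniform for admissible $\mathbf T$.*

*Proof.* Let $m\ge1$ bound the number of linking sets, and put $\eta=1/(4m)$ and $\kappa=\eta^{|\mathbf V|}$. For each linking $J$, choose a stage $j=j(J)$ that witnesses it. Choose a bidirected spanning tree $\Gamma_J$ of $C_j(J)$. This tree contains $Y$ and $X_j$, and its gates are exactly $J$.

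The latent on a bidirected edge consists of independent uniform signs, one for each tree that uses the edge. For $V\in\Gamma_J$, let $\chi_{V,J}$ be the product of the signs of $\Gamma_J$ on its edges at $V$.

Put $\pi_{V,J}=1$ unless $V=X_{j(J)}$. In that case, let $\pi_{V,J}$ be the product of the values of the vertices of $\Gamma_J$ in $\mathbf O\setminus\{X_{j(J)},Y\}$. All of these are parents of $X_{j(J)}$.

With $p_i(z_i)=(1+\mu_iz_i)/2$, define
$$\begin{aligned}
P(z_i\mid\mathbf u)&=p_i(z_i)\Big[1+\eta(z_i-\mu_i)\sum_{J\ni Z_i}\chi_{Z_i,J}\Big],\\
P(v\mid pa_V,\mathbf u)&=\tfrac12\Big[1+\eta v\sum_{J:\,V\in\Gamma_J}\chi_{V,J}\,\pi_{V,J}\Big]\qquad(V\in\mathbf O\setminus\{Y\}),\\
P(y\mid x_1,x_2,\mathbf u)&=\tfrac12\Big[1+yx_1x_2\Big(\alpha+\sum_Jc_J\,\eta^{1-|\Gamma_J|}\,x_{j(J)}\,\chi_{Y,J}\Big)\Big],
\end{aligned}$$
where $|\Gamma_J|$ counts vertices. Each bracket is at least $1/4$, and each mechanism sums to one.

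Expand the product of the mechanisms. Each vertex contributes either its part free of latent signs or a term indexed by one set $J$. A product survives averaging over $\mathbf u$ only if every latent sign occurs twice or not at all. Since $\Gamma_J$ is connected, either all its vertices choose $J$ or none does. Every tree contains $Y$, so at most one $J$ is chosen.

When $J$ is chosen, the powers of $\eta$ cancel. The factor $v$ from each vertex of $\Gamma_J$ in $\mathbf O\setminus\{Y\}$ also cancels, against $\pi_{X_{j(J)},J}$ or against the factor $x_{j(J)}$ from $Y$. What remains is $yx_1x_2c_J\prod_{Z_i\in J}(z_i-\mu_i)$. The joint distribution is therefore $\prod_ip_i(z_i)$ times (3).

The formula for the effect follows from $E[\chi_{Y,J}]=0$. Linking sets are nonempty, so averaging (3) over the gates gives $P(\mathbf o)=2^{-|\mathbf O|}(1+\alpha yx_1x_2)$. Its admissible marginals are uniform. □

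*Proof of Theorem 1.* (i) Subsets of safe sets are safe, so the independent vectors of $\mathcal U$ are the safe sets. If a set and its complement are both safe, (2) gives $\theta_1=\theta_2$.

Otherwise put $d=d(\mathcal U)$, and take indistinguishable models of strength at most $\varepsilon$. The ratio $\prod_i(q_i/p_i)$ is proportional to $s^{M_1}/s^{M_2}$. Oscillations of functions of separate coordinates add, so
$$\sum_i\varepsilon_i\le2\varepsilon.\tag{4}$$
Write $\Phi(\mathbf a)=\sum_J\Phi_J\mathbf a^J$, where $\mathbf a^J=\prod_{Z_i\in J}a_i$. Lemma 3, with $I=\emptyset$ and singleton sets $D_j$, gives $|\Phi_J|\le8\varepsilon^{|J|}$.

Let $\mathcal D$ consist of the safe sets and their complements. Let $\phi$ equal $0$ on the former and $1$ on the latter. By the definition of $d$, the function $\phi$ is not in the span of the monomials of degree below $d$ restricted to $\mathcal D$. So some linear functional $\lambda$ on $\mathbb R^{\mathcal D}$, depending only on the diagram, vanishes on these monomials and has $\lambda(\phi)=1$.

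By (2), $\Phi=\theta_1+(\theta_2-\theta_1)\phi$ on $\mathcal D$. Since $\lambda$ vanishes on constants,
$$\theta_2-\theta_1=\lambda(\Phi)=\sum_{|J|\ge d}\Phi_J\,\lambda(\mathbf a^J)=O(\varepsilon^d).$$

(ii) Let $R=\sum_JR_J\mathbf a^J$ be the given polynomial. Put $\delta=\tanh(\varepsilon/(2n))$ and $\Delta=c\,\delta^d$. Apply Lemma 4 twice, with the following parameters.

| Model | $\mu_i$ | $\alpha$ | $c_J$ |
|---|---|---|---|
| $M_1$ | $-\delta$ | $0$ | $\Delta R_J(2\delta)^{-\lvert J\rvert}$ |
| $M_2$ | $\delta$ | $\Delta$ | $-\Delta R_J(-2\delta)^{-\lvert J\rvert}$ |

Since $|J|\le d$ whenever $R_J\ne0$, the parameters are allowed for a small constant $c>0$ independent of $\varepsilon$.

Put $a_i=(z_i+\delta)/(2\delta)$, so that $1-a_i=(z_i-\delta)/(-2\delta)$. The inner expression in (3) equals $\Delta R(\mathbf a)$ in $M_1$ and $\Delta-\Delta R(\mathbf 1-\mathbf a)$ in $M_2$. These agree because $R$ is balanced. The two models thus share $K$.

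In each model, set
$$s(\mathbf z)=(1-\delta)^n\Big/\prod_i(1+\mu_iz_i)\le1.$$
Its strength is $n\ln\frac{1+\delta}{1-\delta}=\varepsilon$. In both models $P(S{=}1)=(1-\delta)^n$, and $P(\mathbf z\mid S{=}1)$ and $P(\mathbf t)$ are uniform. The models are indistinguishable, and their effects differ by $\Delta/2=\Omega(\varepsilon^d)$. □

## Appendix C. Proof of Theorems 2 and 3

The following lemma lets us introduce copies of variables without increasing the degree.

**Lemma 5 (Balancing).** *Partition the variables into blocks, each with a distinguished head. Let $R$ have degree at most $d$, with $d$ odd, and let each of its monomials contain at most one variable from each block. Suppose that $R(\mathbf a)+R(\mathbf 1-\mathbf a)$ becomes $1$ when every non-head variable is replaced by one minus its head.*

*Then there is a polynomial $R'$ such that $R+R'$ is balanced and has degree at most $d$. Each monomial of $R'$ contains a head and another variable of the same block.*

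*Proof.* Put $E(\mathbf a)=1-R(\mathbf a)-R(\mathbf 1-\mathbf a)$, so that $E(\mathbf a)=E(\mathbf 1-\mathbf a)$. Perform the replacements in $E$ one at a time. Throughout, the degree is at most $d$, and each monomial has at most one variable per block.

Replacing $a_i$ by $1-a_i^*$, where $a_i^*$ is its head, subtracts $(a_i+a_i^*-1)E_i$. Here $E_i$, the current coefficient of $a_i$, has degree at most $d-1$ and contains no variable of that block. The final polynomial is zero, so
$$E=\sum_i(a_i+a_i^*-1)E_i.$$
Define
$$R'(\mathbf a)=\tfrac12\sum_ia_ia_i^*\big(E_i(\mathbf a)-E_i(\mathbf 1-\mathbf a)\big).$$
The identity $aa^*-(1-a)(1-a^*)=a+a^*-1$ gives
$$R'(\mathbf a)+R'(\mathbf 1-\mathbf a)=\tfrac12\big(E(\mathbf a)+E(\mathbf 1-\mathbf a)\big)=E(\mathbf a).$$
So $R+R'$ is balanced and has degree at most $d+1$. Since $d+1$ is even, Lemma 2(ii) lowers this bound to $d$. □

*Proof of Theorem 2.* For a 0/1 vector $\mathbf b$ on the labels, put
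$$I(\mathbf b)=\{Z_e:b_{v(e)}=1\}\cup\{Z_v:b_v=0\}.$$
Its complement is $I(\mathbf 1-\mathbf b)$.

We claim that $I(\mathbf b)$ is safe when $\mathbf b$ is independent in $\mathcal H$. At the first stage, a bidirected path from $Y$ to $X_1$ would give a $\sigma$–$\tau$ path with all labels in the support of $\mathbf b$. That support would then contain a hyperedge. At the second stage, the c-component of $X_2$ consists of $X_2$, the $Z_v$ with $b_v=0$, and the $W_e$ with $b_{v(e)}=0$. It does not contain $Y$.

A 2-coloring of $\mathcal H$ thus gives one of $\mathcal U$, and the effect is recoverable by Thm. 1(i). Assume from now on that $\mathcal H$ is not 2-colorable, and put $d=d(\mathcal H)$.

*Lower bound.* Take a balanced certificate $\sum_JR_J\mathbf b^J$ of degree $d$. Each of its monomials $J$ contains a hyperedge $h$. Choose a $\sigma$–$\tau$ path that carries the labels of $h$ once each. Let $\hat J$ consist of the gates of this path and the gates of the pendant edges with labels in $J\setminus h$. Then $\hat J$ is linking at the first stage, and its labels are those of $J$, once each.

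Form one block for each label $v$, with head $a_v$ and further members $a_e$, $v(e)=v$. The polynomial $\hat R=\sum_JR_J\mathbf a^{\hat J}$ satisfies the hypotheses of Lemma 5, because the certificate is balanced and $d$ is odd.

Each monomial added by that lemma contains a pair $\{Z_e,Z_{v(e)}\}$. Any set containing such a pair is linking at the second stage. Indeed, the pair connects $W$ to $X_2$, and every gate is adjacent to one of these two vertices. Thm. 1(ii) gives $A_{\mathbf T}(\varepsilon)=\Omega(\varepsilon^d)$.

*Upper bound.* The effect is not recoverable, so $\mathcal U$ is not 2-colorable. In a certificate for $\mathcal U$, substitute $a_e=b_{v(e)}$ and $a_v=1-b_v$, and reduce modulo $b_v^2=b_v$. By the claim, the result is a certificate for $\mathcal H$, and its degree is no larger. Hence $d(\mathcal U)\ge d$, and Thm. 1(i) applies. □

*Proof of Theorem 3.* Let $\mathcal H_d$ have vertices $(i,0)$ and $(i,1)$ for $i\in[d]$. Its hyperedges are the *pairs* $\{(i,0),(i,1)\}$ and the *transversals* $\{(i,\omega_i):i\in[d]\}$ for which $\omega\in\{0,1\}^d$ has odd weight.

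We use the classical contact network for parity (Shannon 1938). Its nodes are $N_{i,c}$ for $0\le i\le d$ and $c\in\{0,1\}$, with $\sigma=N_{0,0}$ and $\tau=N_{d,1}$. Join $N_{i-1,c}$ to $N_{i,c\oplus b}$ by an edge labeled $(i,b)$. Add a separate two-edge $\sigma$–$\tau$ path for each pair, and add the $2d$ pendant edges.

Each hyperedge labels a path without repetition. Conversely, consider a $\sigma$–$\tau$ path whose labels contain no pair. It avoids the added two-edge paths. It also never turns back, because two edges from one node into the same layer have labels that form a pair. Its labels therefore form an odd transversal.

So the network represents $\mathcal H_d$. Let $\mathcal G_d$ be its diagram. The network has $5d+2$ nodes and $8d$ edges. Adding $10d$ gates, $8d$ variables $W_e$, and $W,X_2,Y$ gives $23d+5$ variables.

(ii) Let $\mathbf b(\omega)$ be the indicator of $\{(i,\omega_i):i\in[d]\}$, and put $I_\omega=I(\mathbf b(\omega))$. If $\omega$ has even weight, $\mathbf b(\omega)$ is independent. Complementing $\mathbf b(\omega)$ flips all $d$ bits of $\omega$, which changes its parity. Thus (2) gives
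$$\Phi(I_\omega)=\begin{cases}\theta_1&\text{if }\omega\text{ has even weight},\\ \theta_2&\text{if }\omega\text{ has odd weight}.\end{cases}\tag{5}$$

Flipping $\omega_i$ toggles the set $D_i$ of gates with label $(i,0)$ or $(i,1)$. These $d$ sets partition $\mathbf Z$. For $1\le r\le d$, choose the $r$ sets with the smallest total oscillation. By (4), they have $\beta\le2\varepsilon r/d$. By (5), their mixed difference is $\pm2^{r-1}(\theta_1-\theta_2)$. Lemma 3 yields
$$|\theta_1-\theta_2|\le16\Big(\frac{r\varepsilon}{2d}\Big)^r.$$
Taking $r=d$ gives the first bound. For $1\le\varepsilon\le d$, taking $r=\lfloor d/\varepsilon\rfloor$ gives the second. For $\varepsilon>d$, the second bound exceeds one.

(i) Apply Lemma 5 with the pairs as blocks and
$$R=\sum_{\omega\text{ odd}}\ \prod_ib_{(i,\omega_i)}.$$
After the replacement $b_{(i,0)}=1-b_{(i,1)}$, this is the parity polynomial, which is balanced because $d$ is odd. The lemma gives a balanced polynomial of degree at most $d$ whose monomials all contain hyperedges. That polynomial is a certificate, so $d(\mathcal H_d)\le d$.

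Thm. 2 now gives $A_{\mathbf T}(\varepsilon)=\Omega(\varepsilon^d)$, and part (ii) gives the matching upper bound. Prop. 1(i) gives $A_{\mathbf T}(\infty)=1$.

(iii) The gate distributions $p$ and $q$ are both at least $\rho P(\mathbf z\mid S{=}1)$. Their affinity $\sum_{\mathbf z}\sqrt{pq}$ is therefore at least $\rho$. The affinity factorizes over $D_1,\dots,D_d$, so the factor of some $D_i$ is at least $\rho^{1/d}$.

Take two hybrids $I_\omega$ that differ only in $\omega_i$, with distributions $f$ and $f'$ on $\mathbf O$. The affinity of their gate distributions is exactly this factor. Total variation is at most $\sqrt{1-\text{affinity}^2}$ and does not increase under $K$. Hence
$$\sum_{\mathbf o}|f-f'|\le2\sqrt{1-\rho^{2/d}}\le2\sqrt{2\ln(1/\rho)/d}.$$

Every distribution on the segment from $f$ to $f'$ is a mixture of the $K(\cdot\mid\mathbf z)$. Its two treatment probabilities given the past, $\pi_1$ and $\pi_2$, are thus at least $\gamma$. Let $m_2$ be its conditional probability of $Y\in B$ given $\mathbf l_1,x_1,\mathbf l_2,x_2$. Let $m_1$ be the mean of $m_2$ given $\mathbf l_1,x_1$.

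Differentiating (1) along the segment gives $\sum_{\mathbf o}(f'-f)\psi$, with the usual doubly robust expression (Bang and Robins 2005)
$$\psi=m_1+\frac{\mathbb 1[X_1{=}x_1]}{\pi_1}(m_2-m_1)+\frac{\mathbb 1[X_1{=}x_1,X_2{=}x_2]}{\pi_1\pi_2}\big(\mathbb 1[Y\in B]-m_2\big).$$
We have $|\psi|\le3/\gamma^2$. By (5), $|\Psi(f)-\Psi(f')|=|\theta_1-\theta_2|$. The claim follows from $6\sqrt2<9$. □

## Appendix D. Proof of Theorem 4

We first check the hypotheses for $\mathcal G_d$. Every $\sigma$–$\tau$ path has at least two edges, and every bidirected path from $X_2$ to $Y$ uses both a label gate and an edge gate. Single gates are therefore safe. Each pair $\{Z_e,Z_{v(e)}\}$ is linking.

(i) Define $\Phi$ from the true marginals $p_i$ and from $q_i(z_i)=P(z_i\mid S{=}1)$. Since $q_i/p_i=E[s\mid z_i]/E[s]$, each $\varepsilon_i$ is at most $\varepsilon$. The proposed expression is $\Phi(\mathbf Z)=\sum_J\Phi_J$. Lemma 1 gives $\Phi_\emptyset=\theta$ and $\Phi_J=0$ for $|J|=1$. Lemma 3 bounds the remaining terms by $O(\varepsilon^2)$.

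(ii) The argument uses a singularity of the same form as the one in (Kivva, Novik, and Kiyavash 2026, Thm. 3).

Let $\{Z_1,Z_2\}$ be linking, and fix a small $c\in(0,\kappa]$. Apply Lemma 4 with coefficient $c$ on this pair and zero on all other sets. Take $\mu_1,\mu_2$ small, $\mu_i=0$ for $i>2$, and $\alpha=-c\mu_1\mu_2$. Set
$$s(\mathbf z)=\frac1{2(1+\mu_1z_1)(1+\mu_2z_2)}.$$
Then $P(S{=}1)=1/2$, the distribution $P(\mathbf t)$ is uniform, and
$$P(\mathbf v\mid S{=}1)=2^{-|\mathbf V|}\big[1+yx_1x_2(cz_1z_2+b_1z_1+b_2z_2)\big],$$
where $b_1=-c\mu_2$ and $b_2=-c\mu_1$. On distributions of this form, the estimator is a function $H(c,b_1,b_2)$ of class $C^2$ near the origin. The true effect is $(1-c\mu_1\mu_2)/2$.

Suppose the worst-case error is $o(\varepsilon^2)$ along some sequence $\varepsilon\to0$. Put $h=\varepsilon/5$ and take the four models with $\mu_1,\mu_2\in\{0,h\}$. Their strength is at most $4\operatorname{artanh}h$, which is at most $\varepsilon$ for small $\varepsilon$. Comparing the mixed differences of the estimates and of the true effects gives
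$$c^2h^2\big(\partial_{b_1}\partial_{b_2}H(c,0,0)+o(1)\big)=-\tfrac12ch^2+o(h^2).$$
Hence $\partial_{b_1}\partial_{b_2}H(c,0,0)=-1/(2c)$ for every small $c>0$. This contradicts the continuity of that derivative at the origin. □
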